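\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{\delta_{\rm d}}
\newcommand{\dg}{\delta_{\rm g}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Proof}{\par\noindent\emph{Proof:}\ }
\newcommand{\Endproof}{\hfill$\square$\par}

\title{Exact Noise Limits for Scalar Stabilization Experiments with Dynamic Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much more noise can a bounded experiment withstand if the controller it certifies may have memory? We study scalar discrete-time plants with exactly measured states and a root-mean-square disturbance bound. One linear time-invariant controller must stabilize all models consistent with the record. For a stable plant, the noise ceiling rises from the known common-gain value to the ceiling for individual stabilizability, which no controller class can exceed. For every drift, the common-controller and individual requirements have the same limit over long predetermined experiments. One plant-independent input of period four approaches this limit. Unless the drift is $\pm1$, controllers of order $m$ fall short of it by $\Theta(e^{-\pi\sqrt m})$, the rate of best rational approximation of $|x|$. For unstable plants we also find the exact ceiling over plant-informed causal experiments, and one controller state suffices to approach it. The upper bounds extend to real modes of plants with several states.
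\end{abstract}

\section{Introduction}
A noisy experiment leaves a set of candidate models. Peregudin and Dinh \cite{pd} computed, for scalar plants with bounded inputs, the noise level up to which every candidate is guaranteed to be stabilizable. They also computed the generally lower level up to which one gain stabilizes them all. The second requirement adds two demands: the controller must be shared, and it must be memoryless. We ask which demand is responsible for the loss.

The informativity framework \cite{informativity} and the matrix S-lemma \cite{slemma} decide whether a given record supports a static gain with a quadratic certificate. Weaker requirements on a record are examined in \cite{beyond}. The sequel \cite{pd2} of \cite{pd} compares short experiments with the best plant-informed causal experiment in any dimension, again for static gains with quadratic certificates. We keep the benchmarks of \cite{pd,pd2} and enlarge the controller class.

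Memory is known to help. Zeng, Ozay, and Sznaier \cite{zeng} exhibit pairs of plants that share a linear dynamic controller but no gain, and they leave open the general quantitative dependence on memory. Shakouri, Heidema, and van Waarde \cite{shakouri} prove that nonlinear dynamic feedback stabilizes every compact set of stabilizable models, whereas linear dynamic feedback can fail. For linear time-invariant (LTI) controllers, uncertainty in a single gain is covered by the optimal gain margin \cite{tannenbaum,kt}. An experiment, however, leaves the pole and the gain jointly uncertain, and even the sign of the gain may be unknown. Such families admit an infinite-dimensional convex synthesis \cite{rm}, which by itself gives neither the margin nor the necessary order.

We show that for stable plants the whole loss is due to the absence of memory. The same holds for every drift in the limit of long predetermined experiments. In both settings, for drifts other than $\pm1$, we determine the loss at each controller order up to factors independent of the order. These results come from solving the simultaneous stabilization problem for a disk of first-order plants. The controllers are built from rational approximants of $|x|$ \cite{newman,vyacheslavov,stahl}, and we prove that no LTI design has a better rate. For unstable plants, the ceiling over causal experiments is set by the classical gain margin, so sharing an LTI controller does have a cost there. Apart from standard analysis, the only result used without proof is the approximation estimate \eqref{eq:rational}.

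\section{Problem and Exact Limits with Controller Memory}
\label{sec:problem}
As in \cite{pd}, the plant is
\begin{equation}
x_{k+1}=ax_k+bu_k+w_k,\qquad x_0=0,\quad b\ne0,
\end{equation}
with $|u_k|\le\bar u$, $\bar u>0$, and $\norm w_2\le\eps\sqrt T$ over $T$ steps. States are recorded exactly. A pair $(\alpha,\beta)\in\R^2$ is \emph{consistent} if
\begin{equation}
\sum_{k=0}^{T-1}(x_{k+1}-\alpha x_k-\beta u_k)^2\le\eps^2T.
\end{equation}
A \emph{controller of order $m$} is a real transfer function $C=N/M$ from $x$ to $u$, with $M$ monic of degree $m$ and $\deg N\le m$. It stabilizes $(\alpha,\beta)$ if all roots of
\begin{equation}
\chi_{\alpha,\beta}(z)=(z-\alpha)M(z)-\beta N(z)
\end{equation}
lie in the open unit disk. Common factors are allowed, so order $m$ includes the lower orders. Order zero is a static gain. The input bound does not apply to the controller.

An experiment is \emph{predetermined} if its input is fixed in advance, and \emph{causal} if $u_k$ is a deterministic function of $x_0,\ldots,x_k$. In both cases the length is fixed beforehand, and the design may depend on the plant. An experiment \emph{succeeds with order $m$} if, after each admissible disturbance, some controller of order $m$ stabilizes all consistent pairs. The value $m=\infty$ allows any finite order, which may depend on the record. Success at one noise level implies success at all smaller levels.

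Let $\eps^{\rm p}_m(T)$ and $\eps^{\rm c}_m(T)$ be the suprema of the successful noise levels over predetermined and causal experiments, with $\sup\emptyset=0$. Their suprema over $T$ are the \emph{ceilings} $\eps^{\rm p\star}_m$ and $\eps^{\rm c\star}_m$. Put
\[
s=\sqrt{\frac{1+a^2}2},\qquad \dl=\frac1{1+s},\qquad \dg=\frac{2|a|}{(1+|a|)^2}.
\]
The subscripts refer to the two obstructions below, a disk of models and an interval of gains.

\begin{theorem}[Exact limits for LTI controllers]
\label{thm:main}
For every $a\in\R$,
\begin{equation}
\lim_{T\to\infty}\eps^{\rm p}_\infty(T)=|b|\bar u\,\dl.
\label{eq:limit}
\end{equation}
At each smaller noise level, repeating $\bar u(1,1,-1,-1)$ succeeds for all sufficiently large $T$. Moreover,
\begin{equation}
\eps^{\rm c\star}_\infty=
\begin{cases}
|b|\bar u\,\dl,&|a|\le1,\\
|b|\bar u\,\dg,&|a|>1,
\end{cases}
\label{eq:ceiling}
\end{equation}
and no causal experiment succeeds at this level. For $|a|\le1$, also $\eps^{\rm p\star}_\infty=\eps^{\rm c\star}_\infty$. For $|a|>1$, already $\eps^{\rm c\star}_1=\eps^{\rm c\star}_\infty$.
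\end{theorem}

\begin{theorem}[The loss at order $m$]
\label{thm:order}
Let $|a|\ne1$. There are a constant $c(a)>0$ and an absolute constant $c_1$ such that, for every integer $m\ge0$,
\begin{equation}
c(a)\,e^{-\pi\sqrt m}\le\dl-\frac{\tilde\eps_m}{|b|\bar u}\le c_1e^{-\pi\sqrt m}.
\label{eq:order}
\end{equation}
Here $\tilde\eps_m$ is either $\liminf_T\eps^{\rm p}_m(T)$ or $\limsup_T\eps^{\rm p}_m(T)$. If $|a|<1$, it may also be either ceiling $\eps^{\rm p\star}_m$ or $\eps^{\rm c\star}_m$.
\end{theorem}

\begin{table}[t]
\caption{Noise limits divided by $|b|\bar u$}
\label{tab:limits}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
&$|a|\le1$&\multicolumn{2}{c}{$|a|>1$}\\
Requirement&ceiling&long, predet.&causal ceiling\\
\hline
Common gain&$1/2$&$1/(1+|a|)$&$1/(1+|a|)$\\
Common LTI&$\dl$&$\dl$&$\dg$\\
Individual&$\dl$&$\dl$&$1/2$\\
\hline
\end{tabular}
\end{table}

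Table~\ref{tab:limits} places Theorem~\ref{thm:main} between the values found in \cite{pd}. For $|a|>1$, the ceilings in \cite{pd} are proved with disturbances that are fixed multiples of the input, so they hold for causal experiments too. Memory gives a strict improvement whenever $|a|\ne1$. By Theorem~\ref{thm:order}, the order needed to come within $\zeta$ of $\dl$ is $\pi^{-2}\log^2(1/\zeta)+O_a(\log(1/\zeta))$ as $\zeta\to0$.

\emph{Proof outline.} Both theorems reduce to one family of disks in the parameter plane. A suitable disturbance places an affine copy of a disk inside the consistent set. Under the period-four input, the consistent set lies inside such a copy, unless the state escapes and reveals the drift. In that case essentially only the gain is uncertain. We stabilize the disks by a small-gain argument. The Appendix shows that every controller for a nearly maximal disk must approximate a fixed irrational magnitude, which bounds its order from below.

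\section{Disks of Models and Impossibility}
\label{sec:converse}
Divide states and disturbances by $|b|\bar u$, and put $q_k=\operatorname{sgn}(b)u_k/\bar u$ and $\delta=\eps/(|b|\bar u)$. Controller orders are unchanged, and
\begin{equation}
y=ax+q+v,\qquad|q_k|\le1,\quad\norm v\le\delta\sqrt T,
\label{eq:normalized}
\end{equation}
where $x=(x_0,\ldots,x_{T-1})^\top$ and $y=(x_1,\ldots,x_T)^\top$. By monotonicity it suffices to consider $0<\delta<1$.

For $0<\eta\le2$, define
\begin{align}
\D_\eta&=\{(\alpha,\beta):\alpha^2+(1-\beta)^2\le2-\eta\}\notag\\
&=\{(\alpha,\beta):(1+\beta)^2-\alpha^2\ge2\beta^2+\eta\}.
\label{eq:disk}
\end{align}
As $\eta\downarrow0$, these disks approach the unstabilizable models $(\pm1,0)$. Let $\eta_m$ be the infimum of those $\eta$ for which one controller of order $m$ stabilizes all of $\D_\eta$.

\begin{lemma}[Stabilizing a disk]
\label{lem:disk}
There are absolute constants $c_0>0$ and $c_1\ge1$ such that
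\[
c_0e^{-\pi\sqrt m}\le\eta_m\le c_1e^{-\pi\sqrt m},\qquad m\ge0.
\]
\end{lemma}
The upper bound is proved in Section~\ref{sec:construction} and the lower bound in the Appendix. We now use the lower bound against arbitrary inputs.

\begin{lemma}[A disk of consistent models]
\label{lem:converse}
Suppose that $|a|<1$ and some causal experiment succeeds with order $m$ at level $\delta$. Alternatively, suppose that $|a|>1$ and predetermined experiments of arbitrarily large lengths do so. If $m<\infty$, then
\begin{equation}
\frac{(1-\delta)^2}{\delta^2}\ge s^2+\frac{(1-|a|)^2}8\,\eta_m.
\label{eq:converse}
\end{equation}
If $m=\infty$, then $\delta<\dl$ in the first case and $\delta\le\dl$ in the second.
\end{lemma}
\Proof
We use the two kinds of adverse trajectory from \cite{pd}. For $|a|<1$, put $H=0$, $\gamma=\delta$, and $f=q$. For $|a|>1$, put $H=|a|/(|a|-1)$ and $\gamma=\delta-3H/\sqrt T$, with $T$ so large that $\gamma>0$. In this case let $z_0=z_T=0$ and $z_k=(z_{k+1}-q_k)/a$ for $0<k<T$, and set $f_k=z_{k+1}-az_k$. Then $|z_k|\le1/(|a|-1)$, and $f$ differs from $q$ only in $f_0=z_1$.

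In both cases $\norm{f-q}\le H$ and $\norm f^2\le T+H^2$. The disturbance $v=(1-\gamma)f-q$ is admissible and gives $y-ax=(1-\gamma)f$. For $|a|<1$ it equals $-\delta q$, so it can be applied against a causal experiment. For $|a|>1$ it gives $x_T=0$.

Success excludes $(\pm1,0)$, so both numbers $r_\pm=\norm{y\pm x}^2-\gamma^2T$ are positive. Expand $y-ax$ in the vectors $y-x$ and $y+x$, whose inner product is $x_T^2$. This gives
\[
\tfrac{(1+a)^2}4r_-+\tfrac{(1-a)^2}4r_++\tfrac{1-a^2}2x_T^2\le\Lambda T,
\]
where $\Lambda=(1-\gamma)^2-s^2\gamma^2+H^2/T$. Hence $\Lambda>0$, which proves the assertions for $m=\infty$.

With $\kappa=(1-|a|)^2/4$, the same inequality yields $r_-+r_++x_T^2\le\Lambda T/\kappa$. Put $\eta=2\Lambda/(\kappa\gamma^2)$. The Gram matrix of $y-x$ and $y+x$ then has norm at most $\gamma^2T(1+\eta/2)$. The coefficients of $(1-\beta)y-\alpha x$ in these two vectors are $(1-\beta\pm\alpha)/2$. If $\eta\le2$ and $(\alpha,\beta)\in\D_\eta$, it follows that
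\[
\norm{(1-\beta)y-\alpha x}^2\le\gamma^2T(1+\tfrac\eta2)(1-\tfrac\eta2)\le\gamma^2T.
\]
The model $(\alpha+a\beta,(1-\gamma)\beta)$ has residual
\[
(1-\beta)y-\alpha x+\beta(1-\gamma)(f-q).
\]
Since $|\beta|<3$, its norm is at most $\gamma\sqrt T+3H=\delta\sqrt T$. All these models are therefore consistent. If $C$ stabilizes them, then $a+(1-\gamma)C$ stabilizes $\D_\eta$ and has the same order. Thus $\eta\ge\eta_m$, which also holds trivially if $\eta>2$. This is \eqref{eq:converse} for $|a|<1$. For $|a|>1$, let $T\to\infty$.
\Endproof

The function $t\mapsto1/(1+\sqrt t)$ has a negative derivative bounded away from zero on $[s^2,s^2+(1-|a|)^2/4]$. Therefore \eqref{eq:converse} and Lemma~\ref{lem:disk} give the left inequality in \eqref{eq:order}. For $|a|=1$ and $\delta=\dl=1/2$, the disturbance $v=-q/2$ leaves $(a,0)$ consistent, so every causal experiment fails.

It remains to exclude $\delta=\dg$ for $|a|>1$. Take $v=-\delta q$. Then $(a,\beta)$ is consistent for every $\beta\in[\underline\beta,1]$, where
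\[
\underline\beta=1-2\dg=\Bigl(\frac{|a|-1}{|a|+1}\Bigr)^2.
\]
The optimal gain margin \cite{tannenbaum,kt} rules out this interval, by the following argument. If a common controller existed, then
\[
F(\lambda)=\chi_{a,1}(1/\lambda)\big/\chi_{a,\underline\beta}(1/\lambda)
\]
would be analytic for $|\lambda|\le1$, with $F(0)=1$ and $F(1/a)=1/\underline\beta$. It would omit $(-\infty,0]$, because convex combinations of the two polynomials are stable. Thus $\re\sqrt F$ would be bounded away from zero on the closed disk. Harnack's inequality would hold strictly and give $\sqrt{F(1/a)}<(|a|+1)/(|a|-1)$, a contradiction. All impossibility claims of Theorem~\ref{thm:main} are now proved.

\section{Controllers and Experiments That Approach the Limits}
\label{sec:construction}
We first stabilize the disks and then show how the records lead to them. For a controller $C$, write $\lambda=1/z$ and $W(\lambda)=1+\lambda C(1/\lambda)$. Then $W(0)=1$ and
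\begin{equation}
\frac{\chi_{\alpha,\beta}(z)}{zM(z)}=\Phi_{\alpha,\beta}(\lambda):=1+\beta-\alpha\lambda-\beta W(\lambda).
\label{eq:return}
\end{equation}

\subsection{A small-gain test for the disk}
\begin{lemma}[A magnitude condition]
\label{lem:smallgain}
Suppose that all roots of $M$ lie in the open unit disk and
\begin{equation}
|W(\lambda)|^2\le|1-\lambda^2|+\eta/6\qquad\text{for }|\lambda|=1.
\label{eq:smallgain}
\end{equation}
Then $C$ stabilizes every model in $\D_\eta$.
\end{lemma}
\Proof
Fix a model and put $p_\pm=(1+\beta\mp\alpha)/2$. On $\D_\eta$,
\[
p_++p_->0,\qquad p_+p_-\ge\tfrac{\beta^2}2+\tfrac\eta4,\qquad p_+^2+p_-^2<6.
\]
In particular $|\alpha|<1+\beta$, so
$1+\beta-\alpha\lambda=p_+(1+\lambda)+p_-(1-\lambda)$
has no zero for $|\lambda|\le1$. With $t=\beta^2\eta/24$,
\[
(p_+^2-t)(p_-^2-t)\ge\bigl(\tfrac{\beta^2}2+\tfrac\eta4\bigr)^2-6t>\tfrac{\beta^4}4.
\]
Both factors are positive, since their sum exceeds $\beta^2-2t\ge0$. On the unit circle, $1+\lambda$ and $1-\lambda$ are perpendicular, and their squared moduli add to four. Hence
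\begin{align*}
&|1+\beta-\alpha\lambda|^2-4t\\
&\quad=(p_+^2-t)|1+\lambda|^2+(p_-^2-t)|1-\lambda|^2>\beta^2|1-\lambda^2|.
\end{align*}
By \eqref{eq:smallgain}, $|1+\beta-\alpha\lambda|>|\beta W|$ on the circle. Rouch\'e's theorem shows that $\Phi_{\alpha,\beta}$ has no zero for $|\lambda|\le1$.
\Endproof

The function $W=\sqrt{1-\lambda^2}$ satisfies $W(0)=1$ and meets \eqref{eq:smallgain} for every $\eta>0$. It corresponds to the irrational controller $\sqrt{z^2-1}-z$. To obtain finite order, we approximate its magnitude from above and take a spectral factor. The same device is used for delay margins in \cite{ringh}.

\subsection{Controllers from rational approximation}
Let $E_m$ be the least uniform error on $[-1,1]$ in approximating $|t|$ by a real rational function whose numerator and denominator have degrees at most $m$. Sharpening Newman's theorem \cite{newman}, Vyacheslavov \cite{vyacheslavov} proved
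\begin{equation}
E_m=O(e^{-\pi\sqrt m}),
\label{eq:rational}
\end{equation}
and Stahl \cite{stahl} showed that $e^{\pi\sqrt m}E_m\to8$.

The best approximant $r$ is unique and hence even. Thus $2(r(\sin\theta)+E_m)$ is the quotient of a nonnegative cosine polynomial by a positive one, both of degree at most $m$. Fej\'er--Riesz factorization writes it as $|W_0(e^{i\theta})|^2$, where $W_0$ is a quotient of real polynomials of degree at most $m$. The numerator has no zero in the open unit disk, and the denominator has none in the closed disk. Since $|1-e^{2i\theta}|=2|\sin\theta|$,
\[
|1-\lambda^2|\le|W_0|^2\le|1-\lambda^2|+4E_m\qquad(|\lambda|=1).
\]
The mean of $\log|1-\lambda^2|$ on the circle is zero, so Jensen's formula gives $|W_0(0)|\ge1$. Therefore $W=W_0/W_0(0)$ satisfies \eqref{eq:smallgain} with $\eta=24E_m$. The controller $z(W(1/z)-1)$ is stable and has order $m$. We conclude that $\eta_m\le24E_m$, a bound that is trivial if $24E_m>2$. With \eqref{eq:rational}, this proves the upper bound in Lemma~\ref{lem:disk}.

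\subsection{Escaping records: one controller state}
Put $J=T-\lceil\sqrt T\rceil$. A record \emph{escapes} if $|a|>1$ and $|x_J|\ge T^{3/4}$. In the rest of this section, asymptotic estimates refer to $T\to\infty$ and are uniform over disturbances and consistent models. Note that $|q_k+v_k|\le2\sqrt T$.

\begin{lemma}[Escape leaves only gain uncertainty]
\label{lem:escape}
Let $|a|>1$ and $\delta<\dg$. For large $T$, every escaping record with all $q_k\in\{-1,1\}$ admits a common controller of order one.
\end{lemma}
\Proof
A consistent pair has residual $v-(\alpha-a)x-(\beta-1)q$, so $\norm{(\alpha-a)x+(\beta-1)q}\le2\delta\sqrt T$. Because $x_0=0$, the first coordinate gives $|\beta-1|\le2\delta\sqrt T$. The last coordinate then gives
\begin{equation}
|\alpha-a|\,|x_{T-1}|\le4\delta\sqrt T.
\label{eq:drift}
\end{equation}
Let $\beta_0=1+J^{-1}\sum_{k<J}q_kv_k$, so that $|\beta_0-1|\le\delta\sqrt{T/J}$. Multiplying the residual by $q_k$ and averaging over $k<J$ yields
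\begin{equation}
|\beta-\beta_0|\le\delta\sqrt{T/J}+|\alpha-a|\max_{k<J}|x_k|.
\label{eq:gain}
\end{equation}
Put $a'=(1+|a|)/2>1$. For large $T$, $|x_k|\ge T^{3/4}$ implies $|x_{k+1}|\ge a'|x_k|$. Hence $|x_k|\le|x_J|$ for $k<J$, and $|x_{T-1}|\ge(a')^{T-1-J}|x_J|$. Now \eqref{eq:drift} and \eqref{eq:gain} give
\[
\alpha=a+o(1),\qquad|\beta/\beta_0-1|\le\delta/(1-\delta)+o(1).
\]
For $0<p<1$, the controller
\[
C(z)=-\frac{(a+p/a)\,z}{\beta_0(z-p/a)}
\]
has closed-loop polynomial
\begin{equation}
z^2+\Bigl[\Bigl(\frac\beta{\beta_0}-1\Bigr)\Bigl(a+\frac pa\Bigr)+a-\alpha\Bigr]z+\frac{\alpha p}a.
\label{eq:firstorder}
\end{equation}
A real quadratic $z^2+h_1z+h_0$ is stable if $h_0<1$ and $|h_1|<1+h_0$. The hypothesis $\delta<\dg$ says that $\frac\delta{1-\delta}(|a|+1/|a|)<2$. We can therefore fix $p<1$ with $\frac\delta{1-\delta}(|a|+p/|a|)<1+p$. For large $T$, \eqref{eq:firstorder} is then stable for every consistent pair.
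\Endproof

A relay forces escape. Choose $q_k=\operatorname{sgn}(ax_k)$, with $\operatorname{sgn}0=1$. Then $|x_{k+1}|\ge|x_k|+1-|v_k|$, so $|x_J|\ge J-\delta T\ge T^{3/4}$ for large $T$. This proves the second case of \eqref{eq:ceiling}, with controllers of order one.

\subsection{The period-four input}
Let $q$ repeat $\pm(1,1,-1,-1)$, the pattern used for individual stabilizability in \cite{pd}, and let $\delta<\dl$. For $|a|>1$ we have $1/\dg=1+s^2/|a|<1+s$. Thus $\delta<\dg$, and Lemma~\ref{lem:escape} covers the escaping records.

For the remaining records we use one Fourier coefficient. For $h\in\R^T$ and $T\ge9$, set
\[
\mathcal Lh=\frac1{\sqrt2\,T}\Bigl(\sum_{k<J}i^{-k}h_k+\sum_{k<J+2}i^{-k}h_k\Bigr).
\]
Its real and imaginary parts involve disjoint sets of at most $T/2$ samples, so $|\mathcal Lh|\le\norm h/\sqrt T$. Put $X=\mathcal Lx$ and $U=\mathcal Lq$. Each period of $q$ adds $\pm2(1-i)$ to each sum, so $|U|\to1$. Shifting the summation index gives
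\[
|\mathcal Ly-iX|=\frac{|x_{J+2}-x_J|}{\sqrt2\,T}
\le\frac{|a^2-1|\,|x_J|+O(\sqrt T)}{\sqrt2\,T}.
\]
This is $o(1)$ for every drift. Indeed, $x_J=O(\sqrt T)$ if $|a|<1$, its coefficient vanishes if $|a|=1$, and $|x_J|<T^{3/4}$ otherwise.

Applying $\mathcal L$ to the residual of a consistent pair gives
\[
|(i-\alpha)X-\beta U|\le\delta+o(1).
\]
For the true pair $(a,1)$ this implies $\sqrt2\,s|X|\ge1-\delta-o(1)$. Write $U/X=K_1+iK_2$ with $K_1,K_2$ real. Dividing by $X$, we obtain
\begin{equation}
(\alpha+K_1\beta)^2+(1-K_2\beta)^2\le\frac{2s^2\delta^2}{(1-\delta)^2}+o(1).
\label{eq:enclosure}
\end{equation}
Suppose that $2s^2\delta^2/(1-\delta)^2<2-\eta_m$. By \eqref{eq:enclosure}, for large $T$ all pairs $(\alpha+K_1\beta,K_2\beta)$ lie in a fixed disk stabilized by a controller $C_0$ of order $m$. Then $K_1+K_2C_0$ stabilizes every consistent model. The record enters this controller only through $K_1$ and $K_2$.

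For $m\ge1$ and $\rho=\sqrt{1-\eta_m/2}$, the input therefore succeeds with order $m$ at every $\delta<\rho/(\rho+s)$ and all large $T$. Moreover,
\[
\dl-\frac\rho{\rho+s}=\frac{s(1-\rho)}{(1+s)(\rho+s)}\le1-\rho\le\frac{\eta_m}2.
\]
This proves the right inequality in \eqref{eq:order}, the case $m=0$ being trivial. Since $\eta_m\to0$, it also proves \eqref{eq:limit} and the first case of \eqref{eq:ceiling}. Theorems~\ref{thm:main} and~\ref{thm:order} follow.

Low orders already recover much of the gap. By the quadratic stability test, $C_0=-0.43/z$ stabilizes the disk of radius $1.31$ about $(0,1)$. At $a=0$ it tolerates $\delta=0.567$. The static ceiling there is $0.5$, and $\dl=2-\sqrt2\approx0.586$.

\section{Short Experiments and Multidimensional Bounds}
\label{sec:extensions}
For unstable plants, the ceiling $\dg$ was approached by feedback during the experiment. When the drift is large, a predetermined experiment of moderate length does almost as well, because its noise budget is too small to prevent escape.

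\begin{corollary}[Large drifts]
\label{cor:short}
For $1\le m\le\infty$,
\[
\eps^{\rm p\star}_m=(2+o(1))\,|b|\bar u/|a|\qquad\text{as }|a|\to\infty.
\]
\end{corollary}
\Proof
The upper bound follows from $\dg<2/|a|$. Fix $0<t<2$, and take $\delta=t/|a|$, $T=\lfloor|a|\rfloor$, and any $q_k\in\{-1,1\}$. Here $o(1)$ refers to $|a|\to\infty$. Since $\norm v=o(1)$, we have $|x_k|=(1+o(1))|a|^{k-1}$ uniformly for $1\le k\le T$. Inequalities \eqref{eq:drift} and \eqref{eq:gain} remain valid with $J=T-1$. They give $\alpha-a=o(1)$ and $|\beta/\beta_0-1|\le(1+o(1))\delta$. The linear coefficient in \eqref{eq:firstorder} thus has modulus at most $t+o(1)$, and the constant coefficient is $p+o(1)$. Any fixed $p\in(0,1)$ with $1+p>t$ gives stability for large $|a|$.
\Endproof

In units of $|b|\bar u/|a|$, the large-drift tolerance is therefore $1$ for static gains, $\sqrt2$ for LTI controllers after long predetermined experiments, and $2$ when the length is optimized.

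Now consider $x_{k+1}=Ax_k+Bu_k+w_k$ with $n$ states, $x_0=0$, and $\norm{u_k}_\infty\le\bar u$. As in \cite{pd}, the matrices of disturbances and of residuals have spectral norm at most $\eps\sqrt T$. Define $\eps^{\rm p}_m(T;A,B)$ and $\eps^{\rm c}_m(T;A,B)$ using LTI state feedback with $m$ controller states.

\begin{corollary}[Reduction to a real mode]
\label{cor:mode}
Let $\ell$ be a real unit row with $\ell A=a\ell$ and $\ell B\ne0$. Then
\[
\eps^{\rm p}_m(T;A,B)\le\eps^{\rm p}_{m+n-1}(T),\quad
\eps^{\rm c}_m(T;A,B)\le\eps^{\rm c}_{m+n-1}(T),
\]
where the right sides refer to the scalar plant with drift $a$ and $b=\norm{\ell B}_1$. In particular, \eqref{eq:ceiling} bounds the tolerance of every causal experiment on $(A,B)$, whatever the controller order.
\end{corollary}
\Proof
We use the rank-one embedding of \cite{pd}. Restrict a successful experiment to disturbances $w_k=b\bar u\,\ell^\top v_k$. Then $\xi_k=\ell x_k/(b\bar u)$ and $q_k=\ell Bu_k/(b\bar u)$ obey \eqref{eq:normalized}. The history of $\xi$ determines that of $x$, so this defines a scalar experiment of the same type. If $(\alpha,\beta)$ is consistent with its record, then
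\[
A'=A+(\alpha-a)\ell^\top\ell,\qquad B'=B+(\beta-1)\ell^\top\ell B
\]
is consistent with the full record, since its residual is $b\bar u\,\ell^\top$ times the scalar residual.

Close the loop of $(A',B')$ with the common controller, in an orthonormal basis starting with $\ell^\top$. The controller and the other $n-1$ plant states form a system from $\xi$ to $q$ that does not depend on $(\alpha,\beta)$. This system is a scalar controller of order $m+n-1$, and it stabilizes every consistent scalar pair.
\Endproof

\section{Conclusion and Open Problems}
For a stable scalar plant, asking for one shared LTI controller costs no noise tolerance compared with asking that each consistent model be stabilizable. The gap found in \cite{pd} is caused by the restriction to static gains, and it closes at the rate $e^{-\pi\sqrt m}$. This is an equality of worst-case thresholds. It does not say that every record with stabilizable models admits a common LTI controller. For unstable plants, the interval of gains in Section~\ref{sec:converse} separates the two causal ceilings.

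We have not determined the predetermined ceiling $\eps^{\rm p\star}_\infty$ at a fixed $|a|>1$. After normalization it lies in $[\dl,\dg]$, and Corollary~\ref{cor:short} shows that the upper end is asymptotically correct. It is also open whether $e^{\pi\sqrt m}\eta_m$ converges, as $e^{\pi\sqrt m}E_m$ does. For several states, Corollary~\ref{cor:mode} provides only upper bounds.

\section*{Appendix: A Lower Bound on Controller Order}
We prove the lower bound in Lemma~\ref{lem:disk}. Let a controller of order $m$ stabilize $\D_\eta$, and put
\[
\sigma=80\eta,\qquad L=\log(1/\sigma),\qquad g(\lambda)=1-\lambda^2.
\]
We may assume $L\ge1$, since a small $c_0$ covers the other case. All constants in $O(\cdot)$ below are absolute. Because $(0,0)\in\D_\eta$, the polynomial $M$ is stable. Hence $W$ and
\[
Q=W^2/(g+\sigma)
\]
are analytic for $|\lambda|\le1$. We show that $|Q|$ is close to one on average, and that a rational function needs high degree to achieve this.

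\emph{A constraint at each frequency.} For $\lambda=e^{i\theta}\ne\pm1$, write $W(\lambda)=\mu-\nu\lambda$ with $\mu,\nu$ real. Since $g=-2i\lambda\sin\theta$,
\[
\mu=\re W-\cot\theta\,\im W,\qquad\re\frac{W^2}g=\frac{\mu^2-\nu^2}2.
\]
If $\mu\ne1$, the model $(\alpha,\beta)=(\nu,1)/(\mu-1)$ has $\Phi_{\alpha,\beta}(\lambda)=0$. It therefore lies outside $\D_\eta$, and \eqref{eq:disk} gives $\mu^2-\nu^2<2+\eta(\mu-1)^2$. For $|\mu|>1$ we have $(\mu-1)^2\le4\mu^2$, and for $|\mu|\le1$ we have $\mu^2-\nu^2\le1$. In all cases,
\begin{equation}
\re(W^2/g)<1+2\eta\mu^2.
\label{eq:pointwise}
\end{equation}
Put $\tau=\sigma/|g|$. Where $\tau\le1$, we have $\mu^2\le4|W|^2/|g|^2\le8|Q|/|g|$. As $W^2/g=Q(1+\sigma/g)$, it follows that
\begin{equation}
\re Q\le1+2\tau|Q|\qquad\text{where }\tau\le1.
\label{eq:halfplane}
\end{equation}

\emph{An omitted ray.} We claim that $Q$ omits $[2,\infty)$ on the closed disk. Suppose first that $Q=t\ge2$ at a point $e^{i\theta}\ne\pm1$. Then $W=\pm\sqrt t\,h$, where $h=\sqrt{g+\sigma}$ satisfies $\sigma\le|h|^2\le3$ and $\re h\ge|h|/\sqrt2$. Therefore
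\[
|\im h|=\frac{|\sin2\theta|}{2\re h}\le\frac{\sqrt2\,|\sin\theta|}{|h|},
\]
and $\mu^2\le t(|h|+\sqrt2/|h|)^2\le20t/\sigma$. Since $\re(1/g)=1/2$, we also have $\re(W^2/g)\ge t$. Now \eqref{eq:pointwise} gives $t<1+t/2$, which is impossible.

For $\lambda=1$, use the two models with $\beta=\pm\sqrt\eta$ and $\alpha=1+\beta-3\eta$. They lie in $\D_\eta$, because
\[
(1+\beta)^2-\alpha^2=3\eta(2+2\beta-3\eta)\ge3\eta.
\]
Each $\Phi_{\alpha,\beta}$ is real and nonzero on $[-1,1]$ and equals one at zero. Thus $\Phi_{\alpha,\beta}(1)=3\eta-\beta W(1)>0$ for both signs, and $Q(1)<9/80$. Replacing $\alpha$ by $-\alpha$ handles $\lambda=-1$. The image of the unit circle thus misses the ray, so its winding number about each point of the ray is zero. The argument principle proves the claim.

\emph{The magnitude is forced.} Let $S=\sqrt{2-Q}$ with $\re S>0$, and let $G=(S-1)/(S+1)$. Then $G$ is analytic with $|G|<1$ on the closed disk. From $Q(0)=1/(1+\sigma)$ we get $0<G(0)\le\sigma$. With $\Delta=\min\{1,||Q|-1|\}$, we claim that on the circle
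\begin{equation}
\re G\ge\Delta/84-32\min\{1,\tau\}.
\label{eq:slack}
\end{equation}
For $\tau\ge1$ this follows from $|G|<1$. If $|Q|\ge4$, then $|S|\ge\sqrt2$ and $\re G\ge(|S|-1)/(|S|+1)>1/6$. In the remaining case, write
\[
\re G=\frac{|2-Q|^2-1}{(1+|S|^2)\,|1+S|^2}.
\]
The denominator lies in $[1,84]$. If $|Q|\le1$, the numerator is at least $1-|Q|$. If $1\le|Q|\le4$, it is at least $|Q|^2-1-32\tau$ by \eqref{eq:halfplane}. This proves \eqref{eq:slack}.

The mean of $\re G$ over the circle is $G(0)\le\sigma$. The mean of $\min\{1,\tau\}$ is $O(\sigma L)$, because $|g|=2|\sin\theta|$. Hence
\begin{equation}
\int_0^\pi\Delta\,d\theta=O(\sigma L).
\label{eq:mean}
\end{equation}
For $0<\theta<\pi$, define
\[
R=\frac{|W|^2-|g|}{|W|^2+|g|}.
\]
Then $|R|\le\Delta+2\tau$. This is clear if $\Delta=1$. Otherwise $|Q|\le2$, and $|W|^2/|g|=|Q|\,|1+\sigma/g|$ differs from one by at most $\Delta+2\tau$.

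Substitute $\omega=\tan(\theta/2)=e^\xi$. Then $|g|=2/\cosh\xi$, $d\theta=\frac12|g|\,d\xi$, and $\tau\le e^{|\xi|-L}$. By \eqref{eq:mean},
\[
\int_{-L}^L\frac{|R|}\tau\,d\xi\le\frac2\sigma\int_0^\pi\Delta\,d\theta+4L=O(L).
\]
Since $\log(1/|R|)\ge\log(1/\tau)-|R|/\tau$, we obtain
\begin{equation}
\int_{-L}^L\log\frac1{|R|}\,d\xi\ge L^2-O(L).
\label{eq:loglower}
\end{equation}

\emph{Counting zeros.} The last step is the integral estimate behind Newman's lower bound \cite{newman}. The numerator and denominator of $W$ are real polynomials of degrees at most $m+1$ and $m$. As $\cos\theta=(1-\omega^2)/(1+\omega^2)$,
\[
|W|^2=\frac{P_1(\omega^2)}{(1+\omega^2)P_0(\omega^2)},\qquad|g|=\frac{4\omega}{1+\omega^2},
\]
with $\deg P_1\le m+1$ and $\deg P_0\le m$. Thus $R=\Pi(\omega)/\Pi(-\omega)$, where $\Pi(\omega)=P_1(\omega^2)-4\omega P_0(\omega^2)$ is nonzero and has degree at most $2m+2$. If $\rho_j$ are the moduli of its nonzero roots, then
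\[
\log\frac1{|R|}\le\sum_j\log\frac{\omega+\rho_j}{|\omega-\rho_j|}.
\]
Each term is nonnegative. Its integral over $(0,\infty)$ against $d\xi=d\omega/\omega$ equals $4\sum_{k\ge0}(2k+1)^{-2}=\pi^2/2$. Comparison with \eqref{eq:loglower} gives
\[
L^2-O(L)\le\pi^2(m+1).
\]
Hence $L\le\pi\sqrt m+O(1)$, and $\eta=e^{-L}/80\ge c_0e^{-\pi\sqrt m}$.
\Endproof

\end{document}
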